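# AdaGrad Without Restarts: A Golden-Ratio Barrier under Second-Order Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order growth is a standard substitute for strong convexity, and SADAGRAD exploits it by restarting all features of AdaGrad together. We ask how fast per-feature step sizes can converge without shared restarts. Suppose each feature divides its step by the $\beta$-th power of its accumulated squared gradients, with $0<\beta<1$. If the minimizer is unique, the averaged iterate has worst-case error $\Theta(dT^{-\beta})$ in dimension $d$. For general solution sets we prove that the error is $\Theta(dT^{-\min\{\beta,1-\beta^2\}})$. The best exponent is therefore $(\sqrt5-1)/2\approx0.618$. No bounded, horizon-free step size computed from a feature's own nonzero gradient magnitudes improves on it. SC-AdaGrad, which corresponds to $\beta=1$, slows from $d\log T/T$ to $d/\log T$ or worse. It can also need exponentially many iterations in $d$ before any average of its iterates has error below a constant times $1/d$. Finally, we give a data-dependent averaging scheme that passes the barrier after a dimension-dependent delay, and show that such a delay is necessary.

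## 1. Introduction

AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) gives every feature its own step size. A feature that has received few gradients keeps a large step, however long the algorithm has been running. With $V_{t,i}=\sum_{s\le t}g_{s,i}^2$, the step of feature $i$ has the form

$$\frac{\alpha}{(\delta+V_{t,i})^{\beta}}.$$

The original method takes $\beta=1/2$. Its strongly convex version, SC-AdaGrad (Duchi et al., 2010; Mukkamala & Hein, 2017), takes $\beta=1$ and converges at the rate $O(d\log T/T)$.

We study these methods on the problem

$$\min_{w\in\Omega}F(w),\tag{1}$$

where $\Omega\subset\mathbb R^d$ is compact and convex, and the convex function $F$ is accessed through unbiased stochastic subgradients. Write $\Omega_*$ for the solution set and $F_*$ for the optimal value. In place of strong convexity we assume second-order growth:

$$\frac\lambda2\,\mathrm{dist}(w,\Omega_*)^2\le F(w)-F_*\qquad\text{for all }w\in\Omega.\tag{2}$$

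Stochastic gradient descent (SGD) keeps its $O(1/T)$ rate under (2) (Grimmer, 2019). Chen et al. (2018) brought AdaGrad to this setting with SADAGRAD, which periodically resets all accumulators and shrinks a common step-size parameter. They left undecided whether the analysis of SC-AdaGrad extends to (2).

This raises a broader question. *What is the best rate under (2) when every feature sets its step size from its own history alone?* One might expect that a fast enough decay makes shared restarts unnecessary. That is true when the minimizer is unique and false in general. Let

$$\rho=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad\rho=1-\rho^2 .$$

Our contributions are as follows.

- We determine the worst-case error of the averaged iterate for every $\beta\in(0,1)$, up to constants, in both $T$ and $d$ (Table 1). Other fixed averaging weights do not improve it.
- We show that $\rho$ is the optimal exponent in a large class of per-feature rules. The class includes rules in which each feature restarts its step size on its own.
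- We answer the question of Chen et al. negatively. The guarantee of SC-AdaGrad fails under (2) for every fixed choice of its parameters.
- We show that weights computed from the accumulators recover the rate $dT^{-\beta}$ once $T^{1-\beta}$ exceeds a multiple of $d\log T$. While $T^{1-\beta}$ is below a small multiple of $d$, every average of the iterates can have error at least of order $1/d$.

**Table 1.** Worst-case error of the uniform average under (2), with $\lambda=1$.

| Exponent | Unique minimizer | General solution set |
|---|---|---|
| $0<\beta\le\rho$ | $\Theta(dT^{-\beta})$ | $\Theta(dT^{-\beta})$ |
| $\rho<\beta<1$ | $\Theta(dT^{-\beta})$ | $\Theta(dT^{-(1-\beta^2)})$ |
| $\beta=1$, $\alpha\ge2$ | $\Theta(d\log T/T)$ | at least $c\,d/\log T$ |

All proofs are in the supplement that follows the references.

## 2. Related Work

Multi-stage schemes are the usual way to exploit growth conditions with stochastic subgradients (Hazan & Kale, 2011; Xu et al., 2017). With one step size for all features, stages are unnecessary: a decreasing schedule and fixed weights give $O(1/T)$ under (2) (Grimmer, 2019). Our lower bounds are thus limits of per-feature rules, and not of the problem class. The closest work is SADAGRAD (Chen et al., 2018), from which we take the setting. Our proofs do not use its results.

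The logarithmic regret of SC-AdaGrad is proved by cancelling the growth of the metric against curvature around one fixed comparator (Duchi et al., 2010; Mukkamala & Hein, 2017), following Hazan et al. (2007). Our bound for a unique minimizer is a small adaptation of that argument. Exponents above $1/2$ were studied for smooth objectives by Li & Orabona (2019). Measuring distance in a changing metric is a standard device (Combettes & Vũ, 2013). We know of no earlier work showing that non-uniqueness of the minimizer changes the convergence exponent of these methods under (2).

Several lower bounds for AdaGrad use rare gradients, such as that of Attia & Koren (2023). The closest constructions to ours are those of Ou & Wang (2026). They delay a noise pulse to rule out last-iterate rates. They also inflate the accumulator with heavy-tailed pulses so that a displacement survives averaging. Their examples are one-dimensional. We also use a late pulse followed by growth of the accumulator, but our gradients are bounded and the loss comes from an interaction between features.

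Step sizes indexed by a coordinate's own update count are called local clocks in asynchronous stochastic approximation (Borkar, 1998). In Q-learning, linear decay can be exponentially slow in the effective horizon (Even-Dar & Mansour, 2003). That effect is present with a unique fixed point, whereas ours disappears when the solution is unique. The quantity $\chi$ in Section 4 is an analogue of the scaled-projection constant of Stewart (1989) and Todd (1990).

## 3. Preliminaries and Local Step Sizes

The function $F$ is convex and finite on $\mathbb R^d$. Queried at $w\in\Omega$, the oracle returns a vector $g$ with $\|g\|_\infty\le1$ and $\mathrm E[g]\in\partial F(w)$. Given the past, the law of $g$ depends only on $w$.

An *instance* consists of $\Omega$, $F$, an oracle and a starting point. Let $D$ be the $\ell_\infty$ diameter of $\Omega$. Let $\mathcal P_d$ be the class of instances with $\Omega\subseteq[-2,2]^d$ that satisfy (2) with $\lambda=1$.

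We write $\|w\|_H^2=w^\top Hw$, and $\Pi^H_\Omega$ for projection onto $\Omega$ in this norm. Also, $[a]_+=\max\{a,0\}$ and $\Delta_t=F(w_t)-F_*$.

> **Algorithm 1** AdaGrad with a local rule
>
> **Input:** $w_1\in\Omega$
> **for** $t=1,2,\dots$ **do**
> 1. Query the oracle at $w_t$ to obtain $g_t$.
> 2. Compute $H_t=\mathrm{diag}(H_{t,1},\dots,H_{t,d})$ by the rule.
> 3. Set $w_{t+1}=\Pi^{H_t}_\Omega\big(w_t-H_t^{-1}g_t\big)$.

A **local rule** computes $H_{t,i}$ from the list of nonzero numbers among $|g_{1,i}|,\dots,|g_{t,i}|$. It uses the same function for every $i$, and this function is bounded below by a positive constant. No monotonicity is required. For example, a feature may reset its accumulator and shrink its step-size parameter whenever its own accumulator crosses a threshold. SC-AdaGrad is a local rule, both with constant damping and with the damping $\xi_2e^{-\xi_1V_{t,i}}$ of Mukkamala & Hein (2017).

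A **power rule** is the local rule

$$H_{t,i}=h(V_{t,i}),\qquad h(v)=\frac{(\delta+v)^\beta}{\alpha},\qquad \alpha,\delta>0,\quad 0<\beta\le1 .$$

For any local rule, let $\eta_k$ be the step size $1/H_{t,i}$ assigned to a list of $k$ ones, and put

$$S(n)=\sum_{k=1}^n\eta_k,\qquad\theta=\min\{\eta_1,1/3\}.$$

For a deterministic probability vector $q=(q_1,\dots,q_T)$, the worst-case error is

$$\mathcal E_T(q)=\sup_{\mathcal P_d}\ \mathrm E\Big[F\Big(\sum_{t=1}^Tq_tw_t\Big)-F_*\Big].$$

We write $\mathcal E_T$ when $q$ is uniform. Unless stated otherwise, the rule is fixed as $T$ grows. Constants may depend on the rule, but not otherwise on $d$ or $T$.

Under (2) no single comparator need be close to all iterates, so we let the comparator move. Let $u_t$ be the point of $\Omega_*$ nearest to $w_t$ in the norm $\|\cdot\|_{H_{t-1}}$, and define

$$\Phi_t=\|w_t-u_t\|^2_{H_{t-1}},\qquad\ell_t=g_t^\top(w_t-u_t),\qquad e_t=\|g_t\|^2_{H_t^{-1}} .$$

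**Proposition 1.** *Assume (2), use a power rule, and let $N_t=\frac2\lambda\max_iH_{t-1,i}$. Then $\Phi_t\le N_t\Delta_t$, the conditional mean of $\ell_t$ given the past is at least $\Delta_t$, and*

$$\Phi_{t+1}\le\Phi_t+\|w_t-u_t\|^2_{H_t-H_{t-1}}-2\ell_t+e_t.\tag{3}$$

**Remark:** Condition (2) contracts $\Phi_t$ at a rate of about $1/N_t$, which is set by the *slowest* feature. The change of metric in (3) can expand $\Phi_t$ at a rate set by the feature whose step size is changing *fastest*. All our results come from this mismatch.

## 4. Convergence of Power Rules

We first give an upper bound, which depends on the observed gradients in the usual manner of AdaGrad. Define

$$\chi=\sup\frac{\|w-\Pi^H_{\Omega_*}(w)\|_2}{\mathrm{dist}(w,\Omega_*)},$$

where the supremum is over $w\in\Omega\setminus\Omega_*$ and diagonal $H\succ0$. A unique minimizer gives $\chi=1$.

**Theorem 1.** *Assume (2) and run Algorithm 1 with a power rule. Then*

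$$\sum_{t=1}^T\mathrm E\Delta_t\le h(0)\,\mathrm{dist}(w_1,\Omega_*)^2+\sum_{i=1}^d\mathrm E\left[\int_0^{V_{T,i}}\frac{dv}{h(v)}+D^2h\big(\min\{V_{T,i},N+1\}\big)\right]\tag{4}$$

*for each of the following choices of $N$:*

*(a) $N=\frac2\lambda\,h(\max_iV_{T,i})$;*

*(b) any constant $N\ge0$ with $h'(N)\le\lambda/(2\chi^2)$.*

*In particular, $\mathcal E_T=O\big(dT^{-\min\{\beta,1-\beta^2\}}\big)$ for $0<\beta<1$.*

The integral in (4) is the usual price of noise. It is $O(T^{1-\beta})$ for $\beta<1$ and $O(\log T)$ for $\beta=1$.

The last term pays for the period in which a feature's step size falls faster than the slowest feature can respond. With choice (a), that period lasts until the accumulator reaches about $h(T)$. The cost is therefore about $h(h(T))$, which is of order $T^{\beta^2}$. The two terms balance when $\beta^2=1-\beta$, that is, at $\beta=\rho$.

With a unique minimizer, choice (b) makes the last term constant. It is available for every $\beta<1$, and for $\beta=1$ when $\alpha\ge2/\lambda$. This gives the upper bounds in the middle column of Table 1.

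## 5. A Lower Bound for All Local Rules

Both terms of (4) are necessary. Each is attained by an objective that is affine on a polytope, so averaging cannot cancel any error.

**Proposition 2.** *Fix a local rule and $d\ge4$. The class $\mathcal P_d$ contains the following instances, in each of which $F$ is affine on $\Omega$.*

*(a) An instance with a unique minimizer and all gradient entries equal to $\pm1$, such that $\Delta_1=d/2$ and*

$$\mathrm E\Delta_{t+1}\ge\frac d8\min\{1,\eta_t\}\qquad(t\ge1).$$

*(b) For each integer $L\ge2$ and each $m\in(0,1/2]$, an instance with gradient entries in $\{0,\pm1\}$ such that, for $2\le t\le L$,*

$$\mathrm E\Delta_t\ge\frac{dm^2}{28L}\sum_{j=0}^{t-2}\Big[\theta-m^2S(j+1)-\big(S(t-1)-S(t-1-j)\big)\Big]_+ .\tag{5}$$

In (b), the solution set is nearly parallel to the direction of a rare feature, with slope $m$. At a random time that feature takes its first step, of length $\theta$, and then becomes frequent. It returns slowly because its mean gradient is only $m^2$. A much shorter way back to $\Omega_*$ exists, which is why (2) holds. However, that way uses an old feature whose step size is already small. The two subtracted terms in (5) measure the progress along these two routes.

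**Theorem 2.** *Let $d\ge4$. In each case below there is a constant $c>0$ that depends only on the rule.*

*(a) Every local rule satisfies $\limsup_{T\to\infty}T^\rho\,\mathcal E_T\ge c\,d$.*

*(b) Every power rule with $\beta<1$ satisfies $\mathcal E_T(q)\ge c\,d\,T^{-\min\{\beta,1-\beta^2\}}$ for all $T$ and all $q$.*

*(c) Every local rule with $\eta_k\le\alpha/k$ for all $k$, including SC-AdaGrad, satisfies $\mathcal E_T\ge c\,d/\log T$ for all $T\ge2$.*

**Remark:** Theorems 1 and 2 show that $\rho$ is the optimal exponent for local rules with uniform averaging, and that $\beta=\rho$ attains it. Restarting each feature's step size on its own clock therefore cannot replace a shared restart. As usual for worst-case rates, the hard instance depends on $T$.

The next result shows that the effect persists in two other common settings. The second uses the form of update on which SADAGRAD is built.

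**Proposition 3.** *For power rules, uniform averaging and all sufficiently large $T$, the lower bounds in Theorem 2(b,c) remain valid in each of the following cases.*

*(a) The objective must be $F(w)=\mathrm E_\xi f(w;\xi)$ with each $f(\cdot;\xi)$ convex, and the oracle must return a subgradient of an independently sampled $f(\cdot;\xi)$.*

*(b) Step 3 of Algorithm 1 is replaced by the primal-dual update $w_{t+1}=\Pi^{H_t}_\Omega\big(w_1-H_t^{-1}\sum_{s\le t}g_s\big)$.*

## 6. Data-Dependent Averaging

The bad periods in Proposition 2(b) are visible in the accumulators, so one can try to leave them out of the average. We first show that this can fail in high dimension. Many rare features can wake one after another and leave no good period.

**Theorem 3.** *Fix a local rule and suppose that $S(T)\le\theta d/36$. There is an instance in $\mathcal P_d$, not depending on $T$, such that with probability at least $1/2$,*

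$$F(w)-F_*\ge\frac{6\theta}{d}\qquad\text{for every }w\in\mathrm{conv}\{w_1,\dots,w_T\}.$$

**Remark:** For SC-AdaGrad we have $S(T)\le\alpha(1+\ln T)$, so the conclusion holds for all $T\le\exp\big(\theta d/(36\alpha)-1\big)$. With a unique minimizer, constant damping and $\alpha\ge2$, Theorem 1 gives expected error $\theta/d$ after $O(d^2\log d)$ iterations.

Once the total step size exceeds the dimension by a logarithmic factor, bad periods can be left out. Algorithm 2 lowers the averaging weight whenever the metric changes quickly, and lets it recover at the speed of the slowest feature. The iterates are unchanged.

> **Algorithm 2** Reweighted average for a power rule with $\delta\ge4$
>
> **Input:** $w_1,\dots,w_T$ and $H_0,\dots,H_{T-1}$ from Algorithm 1
> Set $\bar N=2h(T)/\lambda$ and $\omega_1=1$.
> **for** $t=1,\dots,T-1$ **do**
> 1. Set $\mu_t=\max_i(H_{t,i}/H_{t-1,i})-1$.
> 2. Set $\omega_{t+1}=\min\{1,\ e^{1/\bar N}(1-2\mu_t)\,\omega_t\}$.
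>
> **Output:** $\widehat w_T=\sum_t\omega_tw_t\big/\sum_t\omega_t$

**Theorem 4.** *Assume (2), use a power rule with $\delta\ge4$, and suppose that $T\ge16\,d\,h(T)\ln(1+T)/\lambda$. Then*

$$\mathrm E[F(\widehat w_T)-F_*]\le\frac{2h(0)\,\mathrm{dist}(w_1,\Omega_*)^2}{T}+\frac3T\sum_{i=1}^d\mathrm E\int_0^{V_{T,i}}\frac{dv}{h(v)} .$$

**Remark:** For $\beta<1$ this is the rate $O(dT^{-\beta})$ of the unique-minimizer case. Both $S(T)$ and $T/h(T)$ are then of order $T^{1-\beta}$. The conditions of Theorems 3 and 4 are thus complementary up to a logarithmic factor.

We can also allow the parameters to depend on $d$ and $T$. This restores the rate $1/T$ up to logarithms, but the dependence on the dimension becomes quadratic.

**Corollary 1.** *Let $d,T\ge4$.*

*(a) With $\beta=1$, $\delta=4$ and $\alpha=32d\ln(1+T)$, Algorithm 2 has expected error $O(d^2\log^2T/T)$ on $\mathcal P_d$, with an absolute constant.*

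*(b) Take any power rule with $\eta_1\ge1/3$, possibly tuned to $d$ and $T$, and any averaging weights computed from the magnitudes $|g_{t,i}|$. The worst-case expected error on $\mathcal P_d$ is at least*

$$\min\left\{\frac1d,\ \frac{d^2}{864\,T(1+\ln T)}\right\}.$$

For $T\ge d^3$ these bounds agree up to logarithmic factors. SGD has error $O(d/T)$ on the same class. The condition $\eta_1\ge1/3$ excludes very heavy damping, which would turn the method into SGD with a small, nearly constant step.

## 7. Conclusion

Second-order growth does not replace strong convexity for per-feature step sizes. With uniform averaging, the optimal exponent of horizon-free local rules is $(\sqrt5-1)/2$, and the error of SC-AdaGrad can decay as slowly as $1/\log T$. Tuning and reweighting restore nearly $1/T$ convergence at the cost of an extra factor of $d$.

Our lower bounds do not cover momentum or methods whose step sizes use the signs of past gradients. We have not proved matching upper bounds for Theorem 2(c) or for the primal-dual update. The results concern the worst case, and we report no experiments.

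---

# Supplement

## A. Proof of Proposition 1

Comparing $u_t$ with the Euclidean projection of $w_t$ onto $\Omega_*$ and using (2) gives

$$\Phi_t\le\max_iH_{t-1,i}\cdot\mathrm{dist}(w_t,\Omega_*)^2\le N_t\Delta_t.$$

The point $u_t$ is determined before $g_t$ is drawn, so the claim on $\ell_t$ is the subgradient inequality. Finally, projection is nonexpansive in its own norm, so

$$\Phi_{t+1}\le\|w_{t+1}-u_t\|_{H_t}^2\le\|w_t-H_t^{-1}g_t-u_t\|_{H_t}^2=\|w_t-u_t\|^2_{H_t}-2\ell_t+e_t .$$

This is (3). ∎

## B. Proof of Theorem 1

Since $h$ is increasing,

$$\sum_{t=1}^Te_t=\sum_i\sum_t\frac{V_{t,i}-V_{t-1,i}}{h(V_{t,i})}\le\sum_i\int_0^{V_{T,i}}\frac{dv}{h(v)}.\tag{6}$$

We split the term $\|w_t-u_t\|^2_{H_t-H_{t-1}}$ of (3) between *old* and *young* features.

In case (a), call feature $i$ old at time $t$ if $V_{t-1,i}\ge N_t$. Since $(1+s)^\beta\le1+s$ for $s\ge0$, an old feature satisfies

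$$H_{t,i}-H_{t-1,i}\le\frac{H_{t-1,i}}{\delta+V_{t-1,i}}\le\frac{H_{t-1,i}}{N_t}.$$

The old features together contribute at most $\Phi_t/N_t\le\Delta_t$.

In case (b), call feature $i$ old if $V_{t-1,i}\ge N$. Concavity of $h$ gives $H_{t,i}-H_{t-1,i}\le h'(N)$. The old features then contribute at most $h'(N)\chi^2\,\mathrm{dist}(w_t,\Omega_*)^2\le\Delta_t$.

In both cases a young feature has $V_{t-1,i}<N$, and hence $V_{t,i}<N+1$. It contributes at most $D^2(H_{t,i}-H_{t-1,i})$. Summing over all times with $V_{t-1,i}<N$, these terms telescope to at most $D^2h(\min\{V_{T,i},N+1\})$.

Summing (3) and using $\Phi_{T+1}\ge0$ now gives, on every sample path,

$$\sum_{t=1}^T(2\ell_t-\Delta_t)\le\Phi_1+\sum_{t=1}^Te_t+D^2\sum_ih\big(\min\{V_{T,i},N+1\}\big).$$

Take expectations and use $\mathrm E\ell_t\ge\mathrm E\Delta_t$ and (6) to obtain (4).

On $\mathcal P_d$ we have $V_{T,i}\le T$, $D\le4$ and $\mathrm{dist}(w_1,\Omega_*)^2\le16d$. Choice (a) gives $N=O(T^\beta)$. For $\beta<1$, the right side of (4) is therefore $O(dT^{1-\beta}+dT^{\beta^2})$. Jensen's inequality gives the bound on $\mathcal E_T$. ∎

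## C. Proof of Proposition 2

**(a)** Take $\Omega=[0,1]^d$ and $F(w)=\frac12\sum_iw_i$, and start at the all-ones vector. Condition (2) holds because $\|w\|_2^2\le\sum_iw_i$ on $\Omega$. Each gradient entry is $1$ with probability $3/4$ and $-1$ otherwise. Every feature has step size $\eta_t$ at time $t$. If $g_{t,i}=-1$, then $w_{t+1,i}\ge\min\{1,\eta_t\}$, which proves the claim.

**Pairs and ticks.** The remaining constructions use *pairs* of features, written $(x+b,\,x-b)$, whose two gradient entries always have equal magnitude. A local rule gives both features the same step size, so the metric is also diagonal in the variables $(x,b)$.

Suppose all nonzero entries received by the pair are $\pm1$. If its $k$-th nonzero gradient is $\pm(1,1)$, the unprojected step changes $x$ by $\mp\eta_k$. If it is $\pm(1,-1)$, then $x$ is unchanged. A *tick* is the gradient $\pm(1,-1)$ with a fair random sign. It has mean zero and advances the pair's count by one.

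**(b) The instance.** First let $d=4$. Write $w=(z+a,\,z-a,\,x+b,\,x-b)$ and $y=mx-z$. Set

$$\Omega=\{|a|\le\tfrac12,\ |b|\le\tfrac12,\ 0\le z\le mx,\ x\le\theta\},\qquad F(w)=2m[y]_+,\qquad w_1=0.$$

On $\Omega$ we have $0\le y\le m\theta$, so $F$ is affine there and $\Omega_*=\Omega\cap\{y=0\}$. Raising $z$ by $y$ reaches $\Omega_*$. Hence $\frac12\mathrm{dist}(w,\Omega_*)^2\le y^2\le F(w)$, which is (2).

Let $p=1/(4L)$. The oracle acts as follows.

- If $y=0$, the first pair receives a tick. The second pair receives $(1,1)$ with probability $p$, $-(1,1)$ with probability $p$, and zero otherwise.
- If $y>0$, the first pair receives $-(1,1)$ with probability $m$ and a tick otherwise. Independently, the second pair receives $(1,1)$ with probability $m^2$ and a tick otherwise.

The means are $0\in\partial F(w)$ and $(-m,-m,m^2,m^2)=\nabla F(w)$, respectively. The set $\Omega$ is the product of two intervals and a triangle in $(z,x)$, so projection acts on these three factors separately.

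**The trajectory.** For $\tau\le L$, let $A_\tau$ be the event that the first nonzero gradient of the second pair arrives at step $\tau$ and equals $-(1,1)$. These events are disjoint, and

$$\Pr(A_\tau)=p(1-2p)^{\tau-1}\ge\frac1{8L}.$$

On $A_\tau$ we have $(z,x)=(0,0)$ up to time $\tau$. Step $\tau$ moves this point to $(0,\eta_1)$, which projects to $(0,\theta)$. Thus $y_{\tau+1}=m\theta$.

As long as $y$ stays positive, at step $\tau+k$ the first pair uses step size $\eta_{\tau+k}$ and the second uses $\eta_{k+1}$. Represent the oracle's choices by independent variables $B_k\sim\mathrm{Bernoulli}(m)$ and $B'_k\sim\mathrm{Bernoulli}(m^2)$, and put

$$Y_j=m\theta-\sum_{k=1}^j\big(\eta_{\tau+k}B_k+m\,\eta_{k+1}B_k'\big).\tag{7}$$

The sequence $Y_j$ is nonincreasing. If $Y_j>0$, induction shows that the first $j$ unprojected steps after $\tau$ stay in the triangle, so $y_{\tau+1+j}=Y_j$. Otherwise $y_{\tau+1+j}\ge0\ge Y_j$. Therefore

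$$\mathrm E[y_{\tau+1+j}\mid A_\tau]\ge[\mathrm EY_j]_+\ge m\Big[\theta-m^2S(j+1)-\big(S(\tau+j)-S(\tau)\big)\Big]_+ .$$

Multiply by $2m\Pr(A_\tau)$ and sum over $\tau=t-1-j$ for $0\le j\le t-2$. This gives (5) with prefactor $m^2/(4L)$.

For general $d$, take the product of $\lfloor d/4\rfloor\ge d/7$ independent copies and fix the unused coordinates at zero. Objectives and squared distances add across the copies, so (2) is preserved and (5) follows. ∎

## D. Proof of Theorem 2

On the instances of Proposition 2, $F$ is affine on $\Omega$. The expected error of the weighted average is therefore exactly $\sum_tq_t\mathrm E\Delta_t$.

We always use (5) with an integer $n\ge1$ and

$$m^2=\frac{\theta}{4S(n)}\le\frac14,$$

and we keep only the terms $j<n$. For those terms, $\theta-m^2S(j+1)\ge3\theta/4$.

**(a)** We may assume $\mathcal E_T\le dT^{-\rho}$ for all large $T$, since otherwise the limit superior is at least $d$. Let $\bar\eta=\max\{1,\sup_k\eta_k\}$. Proposition 2(a) gives $\mathcal E_{T+1}\ge dS(T)/(8\bar\eta(T+1))$. With $K=16\bar\eta$, it follows that

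$$S(T)\le KT^{1-\rho}\qquad\text{for all large }T.\tag{8}$$

Take $T$ large, $L=T$ and $n=\lceil\theta T^\rho/(8K)\rceil$. Fix $j<n$. Each $\eta_k$ occurs at most $j$ times in the sum below, so

$$\sum_{t=j+2}^T\big(S(t-1)-S(t-1-j)\big)\le jS(T)\le\frac{\theta T}8 .$$

There are at least $T/2$ such values of $t$. The brackets in (5) with this $j$ therefore sum over $t$ to at least $3\theta T/8-\theta T/8=\theta T/4$. Sum over $j<n$ and apply (8) at $n$:

$$T\mathcal E_T\ge\frac{dm^2}{28T}\cdot\frac{n\theta T}{4}=\frac{d\theta^2}{448}\cdot\frac n{S(n)}\ge\frac{d\theta^2}{448K}\,n^\rho\ge c\,d\,T^{\rho^2}.$$

Since $\rho^2=1-\rho$, this proves (a).

**A bound for (b) and (c).** In both cases $\eta_k\le\alpha k^{-\beta}$, with $\beta=1$ in case (c). Let $L\ge2$ be a power of two, and set

$$c_1=\min\Big\{\frac14,\frac{\theta}{16\alpha}\Big\},\qquad n=\lceil c_1L^\beta\rceil.$$

If $L/2<t\le L$ and $j<n$, then $j<L/4$ and $j\le t-2$. Moreover,

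$$S(t-1)-S(t-1-j)\le\alpha j(L/4)^{-\beta}\le\theta/4 .$$

Each retained bracket is thus at least $\theta/2$. A single instance therefore satisfies

$$\mathrm E\Delta_t\ge\frac{d\theta^2}{224}\cdot\frac{n}{L\,S(n)}\qquad\text{for all }L/2<t\le L.\tag{9}$$

**(b)** Proposition 2(a) gives $\mathcal E_T(q)\ge\frac d8\min\{1,\eta_T\}\ge c\,dT^{-\beta}$.

Since $S(n)\le\alpha n^{1-\beta}/(1-\beta)$, the right side of (9) is at least $c\,dL^{\beta^2-1}$. Let $Q_L$ be the total weight that $q$ places on $(L/2,L]$. Then

$$\mathcal E_T(q)\ge c\,d\,Q_LL^{\beta^2-1}.$$

This also holds for $L=1$, by Proposition 2(a). Summing over powers of two $L<2T$ gives

$$1=\sum_LQ_L\le\frac{\mathcal E_T(q)}{c\,d}\sum_LL^{1-\beta^2}\le\frac{C\,\mathcal E_T(q)}{d}\,T^{1-\beta^2}.$$

The two lower bounds together prove (b).

**(c)** Now $n\ge c_1L$ and $S(n)\le\alpha(1+\ln L)$, so the right side of (9) is at least $c\,d/\log L$. Take $L$ to be the largest power of two not exceeding $T$. The uniform average puts weight at least $1/4$ on $(L/2,L]$. ∎

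## E. Proof of Proposition 3

In both cases we reprove (5) for $d=4$, with different constants. The product construction and the derivation of (9) then apply as before. For uniform averaging, it suffices to use (9) at the largest power of two $L\le T$.

**(a)** The instance of Proposition 2(a) already consists of linear losses. For the second instance, keep $\Omega$, $w_1$ and $p$. Sample each of the losses $2x$ and $-2x$ with probability $p$. Otherwise, sample $2[y]_+$ with probability $m$, and $\pm2a+2|b|$ with probability $1-m$ and a fair sign.

Choose subgradients at the kinks as follows. For $[y]_+$ at $y=0$, use slope $0$. For $|b|$ at $b=0$, use slope $0$ if $y=0$ and slope $1$ otherwise. All gradient entries are bounded by one, and the two entries of each pair have equal magnitude.

The mean objective vanishes when $y=b=0$. On $\Omega$ it satisfies

$$F\ge\tfrac32my+\tfrac34|b|\ge y^2+b^2\ge\tfrac12\mathrm{dist}(w,\Omega_*)^2.$$

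So (2) holds, and we may use the affine minorant $\frac32my$ in place of $F$.

Let $A_\tau$ be the event that the $\tau$-th loss is $-2x$ and no other loss among the first $L$ is $\pm2x$. Then $\Pr(A_\tau)\ge1/(8L)$, and $y_{\tau+1}=m\theta$ on $A_\tau$. Conditionally on $A_\tau$, the other losses are independent.

While $y>0$, only the loss $2[y]_+$ changes $y$. Its gradient is $(-1,-1,m,m)$. At step $\tau+k$ it lowers the unprojected $y$ by at most

$$\frac1{h(1+X)}+\frac{m^2}{h(1+X')}.$$

Here $X$ counts the earlier losses of the form $\pm2a+2|b|$, and $X'$ counts those after step $\tau$. Thus $X\sim\mathrm{Bin}(\tau+k-2,1-m)$ and $X'\sim\mathrm{Bin}(k-1,1-m)$, and both are independent of the current loss.

For $U\sim\mathrm{Bin}(l,1-m)$ we have $\mathrm E\frac1{1+U}\le\frac2{l+1}$. Jensen's inequality then gives

$$\mathrm E\frac1{h(1+U)}\le\alpha\Big(\frac2{l+1}\Big)^\beta\le C\eta_{l+2},\qquad C=2(\delta+2).$$

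The expected decrement at step $\tau+k$ is therefore at most $C(m\eta_{\tau+k}+m^3\eta_{k+1})$. The argument following (7) now gives (5) for the minorant, with $CS$ in place of $S$ and an extra factor $3/4$.

**(b)** For the term $dT^{-\beta}$, take $F=\|w\|_1$ on $[0,1]^d$ and $w_1=0$. Let the oracle return $g_i=-1$ if $w_i=0$ and $g_i=1$ otherwise. The cumulative gradient in each feature alternates between $-1$ and $0$. Hence $w_{t+1,i}=\min\{1,\eta_t\}$ for every odd $t$, which gives the bound.

For the other term, fix $r\in(0,1]$ small enough that $\theta':=r/h(r^2)\le1/3$. Put

$$\theta''=\theta'-\frac{r}{h(r^2+1)}>0.$$

Modify the instance of Proposition 2(b) as follows.

- Use $\theta'$ in the definition of $\Omega$, and start at $x=\theta'$, $z=a=b=0$.
- Add $2[x-\theta']_+$ to $F$. This does not change $F$ on $\Omega$.
- When $x=\theta'$ and $y>0$, give the second pair the gradient $r(1,1)$.
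- When $y=0$, give the second pair a tick with probability $2p$ and zero otherwise.

The mean is a subgradient whenever $m^2\le r$. For large $L$ this holds with our choice $m^2=\theta''/(4S(n))$, because $S(n)\to\infty$.

With probability $1-m\ge1/2$, the first step lands at $(z,x)=(0,0)$. For $2\le\tau\le L$, let $A_\tau$ be the event that this happens and that the second pair receives its first tick at step $\tau$. Then $\Pr(A_\tau)\ge1/(8L)$.

On $A_\tau$, as long as $y$ has stayed positive since step $\tau$, the unprojected point after step $\tau+j$ is

$$x=\theta'-\frac{r+\sum_{k\le j}B_k'}{h(r^2+1+j)},\qquad z=\eta_{\tau+j}\sum_{k\le j}B_k .$$

Since $h$ is increasing, its value of $y$ is at least the quantity (7) with $\theta''$ in place of $\theta$. When that quantity is positive, the point lies in the triangle and has $x<\theta'$.

We obtain (5) with $\theta''$ in place of $\theta$ and with the sum restricted to $j\le t-3$. For large $L$, this range contains every term used in (9). ∎

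## F. Proof of Theorem 3

**The instance.** Let $J=2\lfloor d/6\rfloor$. Since $S(T)\ge\theta$ and $d\ge36S(T)/\theta$,

$$J/2>d/6-1\ge5S(T)/\theta.\tag{10}$$

Use $J$ blocks $(x_j+b_j,\,x_j-b_j,\,c_j)$, and fix the unused coordinates at zero. Put $Y=\sum_jx_j-J\theta/2$, and define

$$\Omega=\{0\le x_j\le\theta,\ |b_j|\le1,\ |c_j|\le1\text{ for all }j,\ \ Y\le3\theta\},$$

$$F(w)=\frac2J[Y]_++4\sum_j[-x_j]_+ .$$

The last sum vanishes on $\Omega$, and $F_*=0$.

To check (2), take $w\in\Omega$ with $Y>0$, and let $s=\sum_jx_j>J\theta/2$. Multiplying every $x_j$ by $1-Y/s$ reaches $\Omega_*$. Hence

$$\mathrm{dist}(w,\Omega_*)^2\le\frac{2Y^2}{s^2}\sum_jx_j^2\le\frac{2\theta Y^2}{s}\le\frac{4Y^2}J\le6\theta F(w)\le2F(w).$$

Call block $j$ *fresh* if $x_j=c_j=0$. If $Y\le0$, the oracle returns zero. If $Y>0$, it draws $I$ uniformly from $\{1,\dots,J\}$ and acts as follows.

- A non-fresh block $j$ receives $(1,1,0)$ if $j=I$. Otherwise its pair receives a tick and its third entry is zero.
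- If $Y\le2\theta$, the first fresh block, if one exists, is *woken*. It receives $(-1,-1,\pm1)$ with a fair sign.
- All other fresh blocks receive zero.

When $Y>0$, the subdifferential of $F$ is a product over the blocks. The factor for block $j$ contains $\frac1J(1,1,0)$. If $x_j=0$, it also contains $\sigma(1,1,0)$ for all $\sigma\in[\frac1J-2,\frac1J]$, which includes $\sigma=0$ and $\sigma=-1$. The oracle is therefore valid.

Start with $J/2+2$ blocks at $(x_j,b_j,c_j)=(\theta,0,1)$ and the other $J/2-2$ blocks at zero. Then $Y=2\theta$.

**The trajectory.** Consider the step that clips each of $x_j,b_j,c_j$ to its interval. At most one $x_j$ decreases, and it decreases by at most $\theta$.

A woken block receives its first nonzero gradient. Since $\eta_1\ge\theta$, its $x_j$ rises by exactly $\theta$. Its $c_j$ becomes nonzero and never changes again, so the block is never fresh again.

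Waking occurs only when $Y\le2\theta$. The clipped point therefore satisfies $Y\le3\theta$, and so it equals the projection onto $\Omega$. It also follows that $Y$ stays in $[\theta,3\theta]$ as long as a fresh block is available.

Let $Z$ be the sum of all decreases of the $x_j$ during the first $T$ steps. Whenever a non-fresh block receives a gradient, its count advances by one, and it receives $(1,1,0)$ with conditional probability $1/J$. Each block thus contributes at most $S(T)/J$ to $\mathrm EZ$. By Markov's inequality, $Z\le2S(T)$ with probability at least $1/2$.

Let $W$ be the number of blocks woken during these steps. The final value of $Y$ is $2\theta+\theta W-Z$, and it is at most $3\theta$. On the event $Z\le2S(T)$, inequality (10) gives

$$W\le1+\frac{2S(T)}\theta\le\frac{5S(T)}\theta-2<\frac J2-2 .$$

So fresh blocks never run out, and $Y\ge\theta$ at every iterate. Since $Y$ is affine, $Y\ge\theta$ on their convex hull as well. There $F\ge2\theta/J\ge6\theta/d$. ∎

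## G. Proof of Theorem 4

Define $\mu_T$ and $\omega_{T+1}$ by the same formulas as in Algorithm 2. Since $\delta\ge4$, we have $0\le\mu_t\le1/4$. Each $\omega_t$ lies in $(0,1]$ and is determined before $g_t$ is drawn.

**A weighted error bound.** Nonexpansiveness gives $\|w_{t+1}-w_t\|_{H_t}\le\sqrt{e_t}$. Since $H_{t-1}\preceq H_t$, the triangle inequality yields $\sqrt{\Phi_t}\le\sqrt{\Phi_{t+1}}+\sqrt{e_t}$. Consequently,

$$\|w_t-u_t\|^2_{H_t-H_{t-1}}\le\mu_t\Phi_t\le2\mu_t\Phi_{t+1}+2\mu_te_t.$$

Substituting into (3) gives

$$(1-2\mu_t)\Phi_{t+1}\le\Phi_t-2\ell_t+\tfrac32e_t .$$

Let $\Psi_t=e^{-1/\bar N}\omega_t\Phi_t$. Since $1-e^{-1/\bar N}\le1/\bar N$ and $\Phi_t\le\bar N\Delta_t$, we have $\omega_t\Phi_t\le\Psi_t+\omega_t\Delta_t$. The definition of $\omega_{t+1}$ then gives

$$\Psi_{t+1}\le\omega_t(1-2\mu_t)\Phi_{t+1}\le\Psi_t+\omega_t\Delta_t-2\omega_t\ell_t+\tfrac32e_t .$$

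Sum over $t$ and use $\mathrm E[\omega_t\ell_t]\ge\mathrm E[\omega_t\Delta_t]$ to obtain

$$\mathrm E\sum_{t=1}^T\omega_t\Delta_t\le\Phi_1+\frac32\,\mathrm E\sum_{t=1}^Te_t.\tag{11}$$

**At least half the weights equal one.** Let $M$ be the number of $t\le T$ with $\omega_t<1$. If $\omega_{t+1}<1$, then

$$\ln\omega_{t+1}-\ln\omega_t=\frac1{\bar N}+\ln(1-2\mu_t).$$

Otherwise this increment is nonnegative, and so it is at least $\ln(1-2\mu_t)$. Since $\ln\omega_1=0$ and $\ln\omega_T\le0$,

$$\frac M{\bar N}\le-\sum_{t<T}\ln(1-2\mu_t)\le4\sum_{t<T}\ln(1+\mu_t)\le4\sum_i\ln\frac{H_{T,i}}{H_{0,i}}\le4d\ln(1+T).$$

The second inequality holds because $\ln(1-2\mu)+4\ln(1+\mu)$ is concave and is nonnegative at $\mu=0$ and $\mu=1/4$.

The assumption on $T$ now gives $M\le T/2$. Hence $\sum_t\omega_t\ge T/2$ on every sample path. By convexity,

$$F(\widehat w_T)-F_*\le\frac2T\sum_t\omega_t\Delta_t,$$

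and the theorem follows from (11) and (6). ∎

## H. Proof of Corollary 1

**(a)** We have $h(T)\le2T/\alpha$, so the condition of Theorem 4 holds. Its bound is at most

$$\frac{128d}{\alpha T}+\frac{3d\alpha\ln(1+T/4)}T=O\Big(\frac{d^2\log^2T}T\Big).$$

**(b)** Here $\theta=1/3$. If $S(T)\le d/108$, Theorem 3 gives expected error at least $1/d$.

Suppose instead that $S(T)>d/108$. For a power rule, $k\eta_k$ is nondecreasing, so $S(T)\le T\eta_T(1+\ln T)$. Hence

$$\eta_T\ge\frac{d}{108\,T(1+\ln T)}.$$

On the instance of Proposition 2(a), all gradient magnitudes equal one, so the weights are deterministic. The expected error is then at least $\frac d8\min\{1,\eta_T\}$. Since $d/8\ge1/d$, the claim follows. ∎
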